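# Making the Analysis of Online Sketching Hashing Simpler

Claude

*Autonomous unpublished manuscript*

**Abstract.** FasteR Online Sketching Hashing (FROSH) compresses each block of a data stream by a subsampled randomized Hadamard transform and passes the result to Frequent Directions. Chen, Yang, Zhao, King and Lyu bounded its covariance error by combining the matrix Bernstein inequality with two concentration theorems for that transform. We give a short proof that uses none of these tools. It rests on two facts: the columns of the transform are unit vectors, and a product of random signs has mean 0 or 1. These reduce the matrix problem to a scalar one, which is settled by summing a geometric series. The resulting bound implies the original one term by term, has explicit constants, and is free of the dimension. The same argument covers the distributed algorithm DFROSH.

## 1 Introduction

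Data-dependent hashing often takes its projections from the leading principal directions of the data. Online Sketching Hashing (OSH) [3] estimates these directions from a stream by Frequent Directions (FD) [4]. FROSH [1], [2] accelerates OSH by first compressing the stream with independent Subsampled Randomized Hadamard Transforms (SRHT). The main theorem of Chen et al. [1, Theorem 1] states that little accuracy is lost when the stream has many blocks of comparable norm.

Their proof has several layers. First, an SRHT subspace embedding theorem controls the error of each block. Second, a chain of semidefinite inequalities bounds a matrix variance. Third, the matrix Bernstein inequality sums the blocks. Fourth, another SRHT estimate controls the norm of the compressed data, and union bounds over the blocks join the pieces.

This paper replaces all four layers by one elementary lemma about signs. Its contributions are the following.

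- First, we prove the theorem, with its time and space bounds, from first principles. The only probabilistic inequality quoted in that proof is Markov's.
- Second, we sharpen it. The factors depending on the dimension disappear, and the failure probability becomes a single arbitrary $\delta$.
- Third, we obtain the guarantee for DFROSH [1, Theorem 2] without a separate merging theorem.

Section 2 describes the algorithms and earlier work. Section 3 states the results, Section 4 proves them, and Section 5 concludes. An appendix, not used in the proofs, discusses the hypothesis.

## 2 Problem Definition and Related Work

### 2.1 Notations and Problem Definition

| Notation | Meaning |
|---|---|
| $A\in\mathbb R^{n\times d}$, $\mu$ | the data and their mean row |
| $A-\mu$ | the data with $\mu$ subtracted from each row |
| $g^i$ | the $i$-th row of a matrix $G$ |
| $\Vert\cdot\Vert_2$, $\Vert\cdot\Vert_F$ | spectral and Frobenius norms |
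| $m$, $p=n/m$ | the block length (a power of two) and the number of data blocks (an integer, as in [1]) |
| $\ell=2q$ | the sketch size, with $\ell\le k=\min(m,d)$ |
| $H_m$ | the $m\times m$ Walsh–Hadamard matrix, with entries $\pm1$ |

The data arrive in chunks $A_1,\dots,A_s$ of $h_1,\dots,h_s$ rows. The task is to maintain $B\in\mathbb R^{\ell\times d}$ such that $B^TB$ approximates the *scatter matrix* $(A-\mu)^T(A-\mu)$. The hash projections are the leading right singular vectors of $B$. Space means working memory, excluding the input chunk.

### 2.2 Online Sketching Hashing

We recall the three algorithms of [1].

**Faster Frequent Directions (FFD).** Cut the input $G$ into consecutive blocks $F_t$ of $m$ rows, padding the last with zeros if necessary. Start from $B=0$, and for each $t$ do the following.

1. *Compress.* Form $C_t=\Psi_tD_tF_t$. Here $\Psi_t$ consists of $q$ rows of $H_m/\sqrt q$, sampled without replacement, and $D_t$ is diagonal with uniform random signs. All samples and signs are independent.
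2. *Insert.* Write $C_t$ into the last $q$ rows of $B$, which are zero.
3. *Shrink.* Compute the SVD $B=U\Sigma V^T$, with singular values $\sigma_1\ge\dots\ge\sigma_\ell$. Replace $B$ by $\sqrt{\max(\Sigma^2-\sigma_q^2I,0)}\,V^T$.

**FROSH.** Let $\mu_j$ be the mean of $A_j$, and let $\tau_j$ and $\varphi_j$ be the number and the mean of all earlier rows. Run FFD on $G=[G_1;\dots;G_s]$, where $G_1=A_1-\mu_1$ and, for $j\ge2$,
$$
G_j=[A_j-\mu_j;\ \varsigma_j],\qquad \varsigma_j=\sqrt{\frac{\tau_jh_j}{\tau_j+h_j}}\,(\mu_j-\varphi_j).
$$
We call $\varsigma_j$ a *correction row*. This centering procedure is due to [3].

**DFROSH.** Each of $\omega$ machines runs FROSH on $n/\omega$ rows, a multiple of $m$. A center forms $\omega-1$ further correction rows by treating the data of each machine as one chunk. It applies FD to these rows and the local sketches: rows are inserted uncompressed, and the sketch is shrunk whenever it is full.

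### 2.3 Earlier Analyses

The closest work is [1] and its conference version [2], and we know of no other proof of their theorem. Among related algorithms, Teng and Chu [5] combine FD with sparse embeddings. Their second-moment analysis uses a random permutation of the rows and depends polynomially on $1/\delta$. Wang et al. [6] analyze a block Krylov variant, again using matrix Bernstein. Srinivasa, Davenport and Romberg [7] treat block-diagonal Gaussian sketches through suprema of chaos processes.

The individual devices in our proof are classical.

- Cancelling the diagonal by means of unit columns is standard for sparse Johnson–Lindenstrauss maps [8].
- Replacing coefficients by their magnitudes in an even moment is the majorant principle of Hardy and Littlewood [9].
- Counting pairings is the usual proof of Khintchine's inequality. For linear sums in a Hilbert space, it appears together with the preceding device in, e.g., [10, Appendix F.2].
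- Achlioptas [11] bounds the exponential moment of a squared sign sum through its moments, and Pinelis [12] uses $\cosh$ of a norm to obtain dimension-free tails.

Far more general inequalities for vector-valued quadratic forms are known [13]. Our contribution is to show that the elementary devices above suffice for FROSH. For completeness we also reprove the deterministic ingredients: the FD estimate [4], the centering identity [3], and the small-space implementation [1].

## 3 Our Proposal

### 3.1 Motivation

The analysis in [1] asks how well each SRHT embeds its own block. The final bound, however, is relative to the squared Frobenius norm and always contains a term of order $p^{-1/2}$. Cancellation between blocks already gives this accuracy. We may therefore fix the sampled rows, use only the random signs, and measure the compression error in the Frobenius norm, whose even powers can be multiplied out.

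### 3.2 Analysis

**Definition 1.** Let $\rho>0$ satisfy $\|F_t\|_F^2\le\rho\|G\|_F^2$ for all $t$. For $0<\delta<1$, put
$$
L=\log(4/\delta),\qquad \varepsilon=4\sqrt{\rho L}+16\rho L .
$$
The blocks are *balanced* if $\lambda_1\le\|F_t\|_F^2\le\lambda_2$ with $\kappa=\lambda_2/\lambda_1=O(1)$. A padded block need only satisfy the upper bound.

Balance of the blocks compressed by FFD is the standing assumption of [1, Definition 1]. With at least $p$ full blocks, it allows $\rho=\kappa/p$.

**Lemma 1 (FFD).** *For any $G\in\mathbb R^{N\times d}$, with probability at least $1-\delta$,*
$$
\|G^TG-B^TB\|_2\le\Big(\frac2\ell+2\varepsilon\Big)\|G\|_F^2 .
$$
*For $N\ge m$, FFD takes $\widetilde O(N\ell^2d/m+Nd)$ time and $O(d\ell)$ space.*

**Theorem 1 (FROSH).** *For any data and any division into chunks, with probability at least $1-\delta$,*
$$
\|(A-\mu)^T(A-\mu)-B^TB\|_2\le\Big(\frac2\ell+2\varepsilon\Big)\|A-\mu\|_F^2 . \tag{1}
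$$
*For balanced blocks, the factor in parentheses can be taken to be*
$$
\frac2\ell+\frac{32\kappa L}{p}+8\sqrt{\frac{\kappa L}{p}} . \tag{2}
$$
*For $m=\Theta(d)$, FROSH takes $\widetilde O(n\ell^2+nd+d\ell^2)$ time and $O(d\ell)$ space.*

**Remark 1.** Theorem 1 of [1] has the same costs and the factor $\widetilde O(1/\ell+\Gamma(\ell,p,k))$. Written out with the logarithms of [1, Lemma 1], that factor is
$$
O\left(\frac1\ell\log\frac{md}\beta+\log\frac d\delta\,\sqrt{\frac k{\ell p^2}}+\sqrt{\log\frac d\delta\cdot\frac{1+\sqrt{k/\ell}}p}\right), \tag{3}
$$
and it is asserted with probability at least $1-p\beta-(2p+1)\delta-2n/e^k$.

- Since $k\ge\ell\ge2$ and $L\le2\log(d/\delta)$, each term of (2) is at most a constant times the corresponding term of (3). Our failure probability is also smaller. The original theorem therefore follows in full.
- The term $2n/e^k$ is gone, so the guarantee remains meaningful for arbitrarily long streams in a fixed dimension.
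- The error analysis uses only that $\Psi_t$ has unit columns and is independent of the signs. It applies unchanged to CountSketch, for example.

**Theorem 2 (DFROSH).** *Let $G$ consist of all local streams and the center's correction rows, and let $F_t$ range over all local blocks. Then (1) and (2) hold for DFROSH with probability at least $1-\delta$. For $m=\Theta(d)$, each machine takes $\widetilde O((n\ell^2+nd)/\omega)$ time, the center takes $O(\omega d\ell^2)$ time, and each uses $O(d\ell)$ space.*

## 4 Theoretical Proof

### 4.1 Preliminaries

Let $\xi_1,\xi_2,\dots$ be independent uniform signs. A product $\xi_{i_1}\cdots\xi_{i_r}$ has mean $1$ if its indices can be matched into equal pairs, and mean $0$ otherwise. Both moment estimates below come from this rule.

**Lemma 2.** *Let $I_1,I_2,\dots$ partition a finite index set. Let $\alpha_i\ge0$ be such that the weights $w_t=\sum_{i\in I_t}\alpha_i^2$ satisfy $w_t\le\rho$ and $\sum_tw_t\le1$. Let $v_{ij}$ be vectors in a Euclidean space with $\|v_{ij}\|\le\alpha_i\alpha_j$. Then, with $\varepsilon$ as in Definition 1,*
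$$
Z=\sum_t\ \sum_{i\ne j\in I_t}\xi_i\xi_jv_{ij}\qquad\text{satisfies}\qquad \mathbb P(\|Z\|\ge\varepsilon)\le\delta/2 .
$$

*Proof.* **Reduction to scalars.** Put $X_t=\sum_{i\in I_t}\xi_i\alpha_i$ and
$$
Y=\sum_t\ \sum_{i\ne j\in I_t}\xi_i\xi_j\alpha_i\alpha_j=\sum_t(X_t^2-w_t).
$$
Multiply out $\langle Z,Z\rangle^r$ and $Y^{2r}$. The same products of signs occur in both, and each has nonnegative mean. By Cauchy–Schwarz, each coefficient in the first expansion is at most the corresponding coefficient in the second. Thus $\mathbb E\|Z\|^{2r}\le\mathbb EY^{2r}$. The odd moments of $Y$ are nonnegative, because its coefficients are. Hence, for $\theta\ge0$,
$$
\mathbb E\cosh(\theta\|Z\|)\le\mathbb Ee^{\theta Y}=\prod_t\mathbb Ee^{\theta(X_t^2-w_t)} . \tag{4}
$$

**The scalar estimate.** For $r\ge1$, the number of pairings of $2r$ positions is $1\cdot3\cdots(2r-1)\le2^{r-1}r!$. In the expansion of $X_t^{2r}$, the terms whose indices agree along a given pairing sum to $w_t^r$. So $\mathbb EX_t^{2r}\le2^{r-1}r!\,w_t^r$. If $\theta w_t\le1/4$, it follows that
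$$
\mathbb Ee^{\theta X_t^2}\le1+\sum_{r\ge1}2^{r-1}(\theta w_t)^r\le1+\theta w_t+4\theta^2w_t^2\le e^{\theta w_t+4\theta^2w_t^2}. \tag{5}
$$

**The tail.** For $\theta\le1/(4\rho)$, the $t$-th factor in (4) is therefore at most $e^{4\theta^2\rho w_t}$. Since $e^x\le2\cosh x$, Markov's inequality gives
$$
\mathbb P(\|Z\|\ge\varepsilon)\le2e^{-\theta\varepsilon+4\theta^2\rho}.
$$
Take $\theta=\min(\varepsilon,1)/(8\rho)$. The exponent is then at most $-\min(\varepsilon^2,\varepsilon)/(16\rho)\le-L$, and $2e^{-L}=\delta/2$. ∎

### 4.2 Proof of Lemma 1

The case $G=0$ is trivial, so scale to $\|G\|_F=1$. Let $C=[C_1;C_2;\dots]$ and $Z=C^TC-G^TG$.

**Compression.** Condition on all the $\Psi_t$. Let $I_t$ index the rows of $F_t$. For $i\in I_t$, let $\xi_i$ and $\psi_i$ be the corresponding sign of $D_t$ and column of $\Psi_t$, so that $C_t=\sum_{i\in I_t}\xi_i\psi_ig^i$. Each $\psi_i$ has $q$ entries $\pm q^{-1/2}$ and is thus a unit vector. The terms with $i=j$ in $C^TC$ therefore sum to $G^TG$, leaving
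$$
Z=\sum_t\ \sum_{i\ne j\in I_t}\xi_i\xi_j\,\langle\psi_i,\psi_j\rangle\,(g^i)^Tg^j . \tag{6}
$$
Put $\alpha_i=\|g^i\|_2$. Both the Frobenius norm and the absolute trace of $\langle\psi_i,\psi_j\rangle(g^i)^Tg^j$ are at most $\alpha_i\alpha_j$. Apply Lemma 2 to $Z$ and to $\operatorname{Tr}Z$. With probability at least $1-\delta$,
$$
\|Z\|_F\le\varepsilon\qquad\text{and}\qquad|\operatorname{Tr}Z|\le\varepsilon . \tag{7}
$$

**Shrinking.** A shrink subtracts from $B^TB$ a positive semidefinite matrix $\Delta$ with eigenvalues $\min(\sigma_i^2,\sigma_q^2)$ and zeros. The largest eigenvalue occurs at least $q$ times, so $\|\Delta\|_2\le\operatorname{Tr}\Delta/q$. The matrices $\Delta$ sum to $C^TC-B^TB$, whence
$$
\|C^TC-B^TB\|_2\le\frac{\operatorname{Tr}(C^TC)}q=\frac{1+\operatorname{Tr}Z}q . \tag{8}
$$
By (7), (8) and the triangle inequality,
$$
\|G^TG-B^TB\|_2\le\varepsilon+\frac{1+\varepsilon}q\le\frac2\ell+2\varepsilon .
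$$

**Cost.** For each block, draw the $q$ row indices by reservoir sampling, in $O(m)$ time and $O(q)$ space. Let $b$ be the power of two in $(q/2,q]$. Read the block $b$ rows at a time, apply their signs, and multiply by $H_b$ with the fast transform. Since $H_m=H_{m/b}\otimes H_b$, the contribution of these rows to each row of $C_t$ is $\pm q^{-1/2}$ times one row of the result. The sign is an entry of $H_{m/b}$, computable in $O(\log m)$ time.

Thus $C_t$ is accumulated in $\widetilde O(md)$ time and $O(d\ell)$ space. A shrink takes $O(d\ell^2)$ time, and there are $\lceil N/m\rceil$ blocks. ∎

**Remark 2.** The pseudocode of [1] leaves an incomplete last block unprocessed. The argument above needs only $\|G\|_F\le1$ and $\|F_t\|_F^2\le\rho$, so it applies to the full blocks alone. The omitted block adds at most $\rho\le\varepsilon$ to the relative error, which affects only the constants in Theorem 1.

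### 4.3 Proof of Theorem 1

A matrix $M$ with $h$ rows and mean $\nu$ has scatter matrix $M^TM-h\nu^T\nu$. Appending $A_j$ to the earlier rows therefore increases their scatter matrix by that of $A_j$, plus
$$
\tau_j\varphi_j^T\varphi_j+h_j\mu_j^T\mu_j-\frac{(\tau_j\varphi_j+h_j\mu_j)^T(\tau_j\varphi_j+h_j\mu_j)}{\tau_j+h_j}=\varsigma_j^T\varsigma_j .
$$
The total increase is exactly $G_j^TG_j$. Summing over $j$ gives
$$
G^TG=(A-\mu)^T(A-\mu), \tag{9}
$$
and taking traces gives $\|G\|_F=\|A-\mu\|_F$. So (1) is Lemma 1.

The stream has $N=n+s-1$ rows, and $n\le N<2n$. It contains at least $p$ full blocks, so balance allows $\rho=\kappa/p$, which gives (2). Centering takes $O(nd)$ time and the final SVD takes $O(d\ell^2)$. Adding the cost in Lemma 1 completes the proof. ∎

### 4.4 Proof of Theorem 2

Applying the centering identity within each machine and then across machines gives (9). Let $C$ consist of all compressed blocks and the center's correction rows. The latter cancel in $Z=C^TC-G^TG$, so (6) and (7) are unchanged. The difference $C^TC-B^TB$ is the sum of the matrices $\Delta$ from all local and central shrinks, so (8) is unchanged as well.

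This proves (1). There are at least $p$ full blocks in total, which gives (2). The local costs follow from Lemma 1, and the center performs $O(\omega)$ shrinks. ∎

## 5 Conclusions

The guarantees of FROSH and DFROSH follow from unit columns, the parity rule for random signs, and the trace argument for FD. The Hadamard structure is needed only for speed. Comparing the compression error with a scalar sum of squares removes all matrix concentration from the analysis and gives a stronger bound.

## Appendix: The Balance Assumption

Definition 1 follows [1] in placing the assumption on the blocks that FFD compresses. Since [1] writes $A$ both for the data and for the input of FFD, we record what happens under the two other possible readings. Below, *weight* means squared Frobenius norm.

**Balance of $A-\mu$ also suffices.** In this case any $m$ consecutive rows of $A-\mu$ carry at most a fraction $\rho_0=2\kappa/p$ of its weight. We show that (1) holds for FROSH with $\varepsilon$ computed from $\rho=36\rho_0$.

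Translate and scale so that $\mu=0$ and $\|A\|_F=1$. The mean of $h$ consecutive rows has weight at most $\rho_0\lceil h/m\rceil/h\le2\rho_0/\min(h,m)$. Subtracting such a mean from at most $\min(h,m)$ consecutive rows therefore leaves weight at most $6\rho_0$.

A block of $G$ consists of a run of whole pieces $G_j$ and at most two fragments of pieces. At most one fragment contains a correction row, which we set aside. Each fragment then has weight at most $6\rho_0$.

By Section 4.3, the weight of the run is the increase in the trace of the scatter matrix caused by its data rows. If fewer than $m$ data rows precede the run, this is at most $2\rho_0$. Otherwise it is at most the weight of the run's data rows after subtracting the preceding mean, because a mean minimizes the sum of squared distances. This is again at most $6\rho_0$.

So, apart from one row, the block has weight $w'\le18\rho_0=\rho/2$. In Lemma 2, write $X_t=\xi\alpha+X'$, where $\xi\alpha$ is the term set aside (with $\alpha=0$ if there is none). Then $X_t^2-w_t=2\alpha\xi X'+(X'^2-w')$. Use Cauchy–Schwarz, the bound $\mathbb Ee^{cX'}=\prod_i\cosh(c\alpha_i)\le e^{c^2w'/2}$, and (5) for $X'$ at $2\theta$. For $\theta\le1/(4\rho)$, they give
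$$
\mathbb Ee^{\theta(X_t^2-w_t)}\le e^{4\theta^2\alpha^2w'+8\theta^2w'^2}\le e^{4\theta^2\rho w_t}.
$$
This is the bound used for the factors of (4), so the rest of the proof is unchanged.

**Balance of the uncentered $A$ does not suffice, even for (3).** Take $s=1$, $m=d=\ell\ge4$ and $p=\ell^2$. Let the rows of $A-\mu$ be $u,-u,0,\dots,0$ with $u\ne0$, and take $\mu$ so large that the blocks of $A$ are balanced. Then $C$ has rank at most one, shrinking loses nothing, and the relative error is $|\langle\psi_1,\psi_2\rangle|$.

This inner product is the average of $m/2$ signs drawn without replacement from $m$ signs summing to zero. Its magnitude is $\Omega(\ell^{-1/2})$ with probability bounded away from zero. With $\beta=\delta=\ell^{-3}$, however, (3) would give $O(\ell^{-1}\log\ell)$ with probability tending to one.
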